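# Families of Families: A Sharp Threshold for Privacy with Networked Adversarial Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The privacy skyline of Chen, LeFevre and Ramakrishnan protects a target against an adversary who knows $m$ members of the target's same-value family. We ask what happens when he also knows $m$ family members of each of those members, and so on without limit. We work in the same random worlds model, and let him name up to $k+1$ individuals in every QI-group.

For each $m\ge2$ there is a sharp threshold $c_m$, with $c_2=1/5$ and $c_m\sim 1/(em)$. A release that is safe under $(\ell,k,0)$ at confidence $c_m$ holds every such adversary to confidence at most $1/m$. Safety at any larger confidence gives no guarantee.

The same constant is a computational threshold when $\ell=0$, $k\ge1$ and QI-groups are large compared with $k$. Below it, the confidence given by any network has a fully polynomial randomized approximation scheme. Above it, telling 1% confidence from 99% is NP-hard, even when the network is a forest.

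## 1. INTRODUCTION

Suppose a hospital publishes a large bucketized table in which one record in four, in every QI-group, has AIDS. An adversary learns that if Ann or Cary has AIDS, then so does Tom. If the three are in different groups, his confidence that Tom has AIDS rises from 25% to 37%. The third dimension of the privacy skyline [3] measures this kind of knowledge, and here $m=2$.

However, the source that lists Tom's contacts probably lists Ann's as well. Ann's family makes Ann a more likely carrier, and that in turn makes Tom a more likely one. Consider an adversary who knows two contacts per person, all in different groups.

- If he follows the contacts for ten levels, his confidence about Tom reaches 99%.
- If AIDS makes up 21% of each group, he needs more levels, but his confidence still tends to 100%.
- If AIDS makes up 20% of each group, no such network, of any size or shape, takes him above 50%.

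This paper explains the jump and shows that the data owner's computational problem changes at the same point.

### 1.1 Contributions & Organization

Section 2 recalls the framework and Section 3 discusses earlier work. All results concern adversaries who name at most $k+1$ individuals per QI-group. For $m\ge 2$, put

$$\lambda^*_m=\frac{(m-1)^{m-1}}{m^m},\qquad c_m=\frac{\lambda^*_m}{1+\lambda^*_m}.$$

Our contributions are as follows. (1) In Section 4.2, we give a tight bound on disclosure in terms of the size of the network, and show that $c_m$ is the privacy threshold. (2) In Section 4.3, we extend the guarantee to any number of general implications, under local limits on how they overlap. (3) In Section 5, for $\ell=0$ and groups of size at least a constant times $k$, we give an exact sampler and an approximation scheme at every fixed confidence below $c_m$. (4) In Section 6, we prove NP-hardness at every confidence above $c_m$, and show that the condition on group size cannot be dropped. Section 7 gives numerical values. The propositions are proved in the appendix.

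## 2. THEORETICAL FRAMEWORK

### 2.1 Formalism

We follow [3]. A release candidate $\mathbf D^*$ partitions the individuals into QI-groups $G_g$ and reveals the multiset of sensitive values in each. All reconstructions are equally likely, and we omit the conditioning on $\mathbf D^*$ from the notation.

Each individual has one sensitive value (the SVPI case). The target value is $\sigma$, and a **carrier** is an individual who has it. Knowledge that mentions only $\sigma$ behaves identically in the MVPI-Set case, where the carriers in a group are again a uniform subset of known size.

**Base odds:** Let group $g$ have $n_g$ individuals, $\#\sigma_g$ of them carriers. Let $h_g$ be the total count of its $\ell$ most frequent values other than $\sigma$. Define

$$\lambda_g=\frac{\#\sigma_g}{n_g-\#\sigma_g-h_g-k},\qquad \lambda=\max_g\lambda_g .$$

Here $\lambda_g=0$ if $\#\sigma_g=0$. Otherwise $\lambda_g=\infty$ if the denominator is not positive.

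We call $\lambda$ the *base odds* and assume it is finite. In the notation of [3, Section 6.1], $\lambda_g=1/T_\sigma(g,\ell,k)$. Thus $\mathbf D^*$ is safe for $\sigma$ under $(\ell,k,0)$ at confidence $c$ iff $\lambda<c/(1-c)$.

### 2.2 Changing One Individual

**Lemma 1.** *Let $v\in G_g$, and let $P$ be a set of at most $\ell$ values other than $\sigma$. Let $F$ be an event of positive probability that fixes the values of at most $k$ other individuals in $G_g$ and of any individuals outside $G_g$. Then*

$$\Pr(v\text{ has }\sigma\mid F)\le\lambda\,\Pr(v\text{ has no value in }P\cup\{\sigma\}\mid F).$$

**Proof:** Given $F$, the value of $v$ is uniform over the remaining records of the group. At most $\#\sigma_g$ of these are $\sigma$, and at least $n_g-\#\sigma_g-h_g-k$ lie outside $P\cup\{\sigma\}$. ❑

## 3. DESIDERATA & RELATED WORK

We want a treatment of relational knowledge to have three properties.

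1. **Local:** It should limit what is known about each person and each group, since a data owner cannot limit the size of a public social network.
2. **Sharp:** It should identify the weakest condition on the base odds that gives a guarantee.
3. **Computable:** The owner should be able to evaluate a particular network that she knows to be public.

Martin et al. [12] limit the total number of implications. Their worst case is a star, in which all implications have the same conclusion. They also show that computing the confidence exactly for given knowledge is #P-complete. Chen et al. [3] take the star as their third dimension and ask which graphs can be handled efficiently. Neither criterion gives a bound independent of the number of implications.

The closest work in spirit is that of Ghosh and Kleinberg [7], who study differentially private mechanisms under correlated priors. They observe that phase transitions of spin systems have consequences for privacy, and they give a guarantee when correlations are weak. Our adversary has hard implications, which are not weak correlations.

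Several of our tools come from combinatorics and counting:

- The number $\lambda_m^*$ is Shearer's threshold for the Lovász local lemma [13]. The proof of Theorem 3 adapts the induction behind that lemma [6].
- Greedy trees are known to maximize counts of rooted subtrees [2]. Proposition 1 is a statement of this kind, which we prove directly for completeness.
- Weitz [15] and Sly and Sun [14] established the two sides of a sharp computational threshold for the hard-core model. Like [15], we use a recursion for odds.
- Recursive exact sampling of a single marginal is due to Anand and Jerrum [1]. It was combined with Bernoulli factories in [9]. Davies and Tan [4] recently extended it to the whole strict uniqueness region of antiferromagnetic two-spin systems of bounded degree.

Without group counts, approximately counting the solutions of implications is equivalent to #BIS, the problem of counting independent sets in bipartite graphs [5]. Guo and Lu [8] give a nearly tight threshold for a class of ferromagnetic systems with symmetric interactions. Neither their algorithm nor that of [4] covers our setting, where interactions are directed, out-degrees are unbounded, and every group imposes an exact count. We know of no earlier computational threshold for implications of bounded in-degree.

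Finally, the random worlds assumption has known limitations [11]. Our guarantees share them with those of [3, 12].

## 4. NETWORK PRIVACY

### 4.1 Network Knowledge

**Definition: $(\ell,k,m)$-network.** *Let $H$ be a loopless directed graph of in-degree at most $m$ on a set $V$ of individuals, called members. The target $t$ is a member. An $(\ell,k,m)$-network is a conjunction $K$, with $\Pr(K)>0$, of*

- *the implication $\sigma\in v[S]\to\sigma\in w[S]$ for each arc $v\to w$,*
- *at most $\ell$ exclusions $x\notin v[S]$, with $x\ne\sigma$, for each member $v$, and*
- *facts $y\in u[S]$ about non-members $u$.*

*Members and subjects of facts are called named. Each QI-group may contain at most $k+1$ named individuals.*

Cycles are allowed, so families may be mutual. Out-degrees are unrestricted. The adversary's **confidence** is $\Pr(\sigma\in t[S]\mid K)$, and his **odds** are the confidence divided by its complement. A set $J\subseteq V$ is **closed** if no arc leaves it. The implications say that the members who are carriers form a closed set.

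### 4.2 Privacy Threshold

Let $N_d=(m^d-1)/(m-1)$ be the size of the complete $m$-ary tree with $d$ levels. Define

$$R_0(\lambda)=0,\qquad R_{d+1}(\lambda)=\lambda\,(1+R_d(\lambda))^m .$$

For a rooted tree $\tau$, let $F(\tau)=\sum_U\lambda^{|U|}$, where $U$ ranges over the subtrees containing the root. If the branches at the root are $\tau_1,\tau_2,\dots$, then $F(\tau)=\lambda\prod_i(1+F(\tau_i))$. In particular, the complete tree with $d$ levels has $F=R_d(\lambda)$.

**Proposition 1.** *If $\tau$ has at most $N_d$ nodes, each with at most $m$ children, then $F(\tau)\le R_d(\lambda)$.*

**Theorem 1.** *An $(\ell,k,m)$-network with at most $N_d$ members gives odds at most $R_d(\lambda)$. The bound is attained if at least $N_d$ groups have $\lambda_g=\lambda>0$.*

**Proof:** Let $W(J)$ be the probability that all exclusions and facts hold and that the carriers in $V$ are exactly $J$. Fix a member $v\notin J$. Conditioning on the values of all other named individuals and applying Lemma 1 gives

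$$W(J\cup\{v\})\le\lambda W(J).\tag{1}$$

Let $D$ be the set of members with a directed path to $t$, including $t$. For each $v\in D\setminus\{t\}$, choose as its parent an out-neighbor closer to $t$. This gives a tree $\tau$ on $D$, rooted at $t$, with at most $m$ children per node.

Let $J$ be a closed set containing $t$. Then $J\cap D$ contains the parent of each of its non-root nodes, so it is a subtree containing the root. The set $J\setminus D$ omits $t$, and it is closed because no arc enters $D$ from outside. By (1),

$$W(J)\le\lambda^{|J\cap D|}\,W(J\setminus D).$$

The pair $(J\cap D,J\setminus D)$ determines $J$. Summing over $J$ shows that the odds are at most $F(\tau)$, and Proposition 1 applies.

For equality, direct the complete tree toward its root $t$, and place its nodes in distinct groups with $\lambda_g=\lambda$. For each node, exclude the $\ell$ most frequent values other than $\sigma$ in its group. Use $k$ facts in that group to remove records whose values are neither $\sigma$ nor excluded. Given the exclusions and facts, the members are independent and each has odds $\lambda$. The closed sets are the empty set and the subtrees containing $t$, so the odds are $R_d(\lambda)$. ❑

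For $\lambda\le\lambda^*_m$, let $p(\lambda)$ be the unique solution in $[0,1/m]$ of

$$p(1-p)^{m-1}=\lambda .$$

**Theorem 2.** *Let $m\ge2$.*

*(a) If $\lambda\le\lambda^*_m$, every $(\ell,k,m)$-network gives confidence at most $p(\lambda)\le1/m$. The worst case tends to $p(\lambda)$ as the number of groups with $\lambda_g=\lambda$ grows.*

*(b) For all $\rho\in(c_m,1)$ and $\eta>0$ there is an $N$ with the following property. If $\sigma$ has frequency at least $\rho$ in $N$ groups, then some $(0,0,m)$-network, true in the original dataset, gives confidence at least $1-\eta$.*

**Proof:** The sequence $R_d(\lambda)$ is non-decreasing. It converges to the least nonnegative solution of $x/(1+x)^m=\lambda$ if there is one, and tends to infinity otherwise. Substituting $x=p/(1-p)$ turns the left side into $p(1-p)^{m-1}$. This function increases on $[0,1/m]$ and attains its maximum $\lambda_m^*$ at $1/m$. Part (a) now follows from Theorem 1.

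For (b), we may assume that no group consists only of carriers. Take one actual carrier from each of $N_d$ of the given groups, and arrange them in a complete tree directed toward the root. All the implications are true. Before conditioning, the members are independent with odds at least $\rho/(1-\rho)>\lambda_m^*$. So the root has odds at least $R_d(\rho/(1-\rho))$, which tends to infinity with $d$. ❑

Part (b) shows that safety at a confidence $c>c_m$ guarantees nothing. Indeed, take many large groups in which $\sigma$ has a fixed frequency in $(c_m,c)$ and all other values are distinct. For any fixed $\ell$ and $k$, such a release is safe under $(\ell,k,0)$ at confidence $c$.

**Corollary.** *Let $0<\gamma\le 1/m$, and define $c$ by $c/(1-c)=\gamma(1-\gamma)^{m-1}$. A release that is safe under $(\ell,k,0)$ at confidence $c$ holds every $(\ell,k,m)$-network to confidence below $\gamma$.*

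The data owner can therefore enforce network privacy by adding one point to her skyline and running the algorithms of [3] unchanged.

### 4.3 General Implications

The guarantee extends to the implications of [12], which may mix several sensitive values. An **atom** is a statement $x\in u[S]$. A **rule** says that a nonempty conjunction of atoms (its premises) implies a disjunction of atoms (its conclusions). We allow the disjunction to be empty, so a negated atom is a rule.

**Theorem 3.** *Let $K$ be a conjunction of any number of rules, with $\Pr(K)>0$. Let $\mathcal P$ consist of a target atom and all premises of $K$. Suppose that*

1. *$K$ and the target atom together name at most $k+1$ individuals per group,*
2. *$\mathcal P$ has at most $\ell+1$ atoms about any one individual,*
3. *each atom of $\mathcal P$ is a conclusion of at most $m$ rules, and*
4. *every sensitive value occurring in $\mathcal P$ has base odds at most $\lambda\le\lambda_m^*$.*

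*Then the target atom has probability at most $p(\lambda)$ given $K$.*

The proof is in Appendix A2.

## 5. AN EFFICIENT ALGORITHM BELOW THE THRESHOLD

Theorem 2 bounds the worst case. We now compute the confidence for a given network. We count an arithmetic operation or the toss of a rational coin as one step. As usual, an FPRAS is a randomized algorithm that achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Theorem 4.** *Fix $m\ge2$ and a rational $p\in(0,1/m)$, and let $\ell=0$. Suppose that $\lambda\le p(1-p)^{m-1}$ and that every group containing $\sigma$ has $n_g\ge 11k/(1-mp)$. Then, for $(0,k,m)$-networks with $N$ members:*

*(a) After reading the input, one can generate a bit whose mean is exactly the adversary's confidence in $O(mN/(1-mp))$ expected steps.*

*(b) The confidence has an FPRAS.*

Every fixed $\lambda<\lambda_m^*$ is covered by some $p$. Throughout this section, put

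$$\Lambda=p(1-p)^{m-1},\qquad R=\frac p{1-p},\qquad C=(1+R)^m,\qquad\delta=\frac{1-mp}8 .$$

Then $\Lambda\le1/4$, $C\le4$, $C\Lambda=R$ and $R\le mp<1$.

### 5.1 States and a Recursion

A **state** is a triple $X=(A,s,e)$. Here $A\subseteq V$ is the set of *active* members. For each group $g$, the integer $s_g$ counts the carriers still to be placed, and $e_g$ counts the unconstrained individuals. Each $J\subseteq A$ that is closed in $H[A]$ has weight

$$\prod_g\binom{e_g}{s_g-|J\cap G_g|}.$$

Let $Z(X)$ be the total weight. When $J$ is drawn in proportion to its weight, let $P_v(X)$ and $O_v(X)$ be the probability and the odds of $v\in J$.

Write $M_g=e_g+1-s_g$. A state is **good** if $0\le s_g\le e_g$ for all $g$ and, whenever $s_g>0$,

$$s_g\le\Lambda M_g\qquad\text{and}\qquad |A\cap G_g|-1\le\delta M_g .$$

A good state has $Z>0$, because $J=\varnothing$ has positive weight. Goodness is preserved by shrinking $A$, by raising an $e_g$, and by lowering an $s_g$ to a nonnegative value.

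**Initial state:** Take $A=V$. Let $e_g$ count the unnamed individuals, and let $s_g$ count the occurrences of $\sigma$ not assigned by facts. Then $P_t$ is the adversary's confidence.

This state is good. Consider a group containing $\sigma$, and let $M=n_g-k-\#\sigma_g$. Then $M\le M_g$ and $s_g\le\#\sigma_g\le\Lambda M$. Hence $n_g\le k+5M/4$. The assumption on $n_g$ now gives $M\ge 8k/(1-mp)$, that is, $k\le\delta M$.

**Pinning:** For $v\in A$, obtain $X[v{=}0]$ by deleting $v$ and all members that reach $v$ in $H[A]$. Obtain $X[v{=}1]$ by deleting $v$ and all members reachable from $v$, and lowering each $s_g$ by the number deleted from $G_g$.

These states describe the two conditional distributions, and $Z(X)=Z(X[v{=}0])+Z(X[v{=}1])$. If $X$ is good, so is $X[v{=}0]$. So is $X[v{=}1]$, unless some $s_g$ becomes negative, in which case $P_v(X)=0$.

Now fix a good state $X$ and a member $v\in A\cap G_g$ with $s_g\ge1$. Define three good states, each with active set $A\setminus\{v\}$:

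- $X^0$ leaves $s$ and $e$ unchanged.
- $X^1$ lowers $s_g$ by one.
- $X^+$ raises $e_g$ by one.

Let $\mu=\sum_u P_u(X^+)$, summed over the other active members $u$ of $G_g$.

Starting from $Y_1=X^1$, pin the out-neighbors $w_1,w_2,\dots$ of $v$ to 1 in turn, so that $Y_{j+1}=Y_j[w_j{=}1]$. Starting from $Y'_1=X^0$, pin its in-neighbors $v_1,v_2,\dots$ to 0 in the same way. In both lists, skip neighbors that are no longer active.

**Lemma 2.** *Let $r_v(X)=Cs_g/M_g$, which is at most $R$. Then*

$$\frac{O_v(X)}{r_v(X)}=\Big(1-\frac{\mu}{s_g}\Big)\cdot\frac1{1+\mu/M_g}\cdot\prod_jP_{w_j}(Y_j)\cdot\prod_{i=1}^m\frac{1+O_{v_i}(Y_i')}{1+R}.\tag{2}$$

*The first product stops if it meets a zero factor. In the second, a missing in-neighbor has odds 0.*

**Proof:** We have

$$Z(X[v{=}1])=Z(X^1)\Pr\nolimits_{X^1}(\text{all active out-neighbors of }v\text{ are in }J),$$

$$Z(X[v{=}0])=Z(X^0)\Pr\nolimits_{X^0}(\text{no in-neighbor of }v\text{ is in }J).$$

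By the chain rule, the two probabilities are $\prod_jP_{w_j}(Y_j)$ and $\prod_i(1+O_{v_i}(Y'_i))^{-1}$.

Pascal's rule gives $Z(X^+)=Z(X^0)+Z(X^1)$. The identity $\binom{e}{i-1}=\frac{i}{e+1}\binom{e+1}{i}$, applied with $i=s_g-|J\cap G_g|$, gives

$$\frac{Z(X^1)}{Z(X^+)}=\frac{s_g-\mu}{e_g+1},\qquad\text{and hence}\qquad\frac{Z(X^1)}{Z(X^0)}=\frac{s_g-\mu}{M_g+\mu}.$$

Combining these and dividing by $r_v(X)=(1+R)^ms_g/M_g$ yields (2). ❑

For a member $v$ of a group with $s_g=0$, we set $r_v=0$. In that case $O_v=0$.

### 5.2 NetworkSample Algorithm

The main idea is to realize each factor of (2) as a coin, without computing it. Out-neighbors are tested before in-neighbors. Each test of an out-neighbor is likely to end the call, and the work this saves pays for the test.

We use the logistic Bernoulli factory (see [10]), which we call Race. For a coin of mean $y$, summing a geometric series shows that Race$(\beta,\text{coin})$ has mean $\beta y/(1+\beta y)$ and tosses the coin $\beta/(1+\beta y)$ times in expectation.

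The algorithm is given in Figure 1. It runs Has$(t,X)$ on the initial state $X$, and every call uses fresh randomness.

```
Race(β, coin)
    loop
        with probability 1/(1+β), return 0;
        if coin() = 1, return 1;

Has(v, X)                          // mean P_v(X)
    return Race(r_v(X), Odds(v, X));

Odds(v, X)                         // mean O_v(X)/r_v(X); v is in group g
    a = number of other active members of group g;
    r⁺ = C·s_g/(M_g+1);
    define Mate():
        choose u uniformly from those a members;
        if Odds(u, X⁺) = 0, return 0;
        return 1 − Has(u, X⁺);

 1. with probability a·r⁺/s_g:  if Mate() = 1, return 0;
 2. if Race(a·r⁺/M_g, Mate) = 1, return 0;
 3. Y = X¹;
    while v has an out-neighbor w active in Y
        if Has(w, Y) = 0, return 0;
        Y = Y[w=1];
 4. Y = X⁰;
    repeat m times
        if v has an in-neighbor u active in Y, r = r_u(Y); else r = 0;
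        do exactly one of the following:
            with probability 1/(1+R):      nothing;
            with probability r/(1+R):      if Odds(u, Y) = 0, return 0;
            with probability (R−r)/(1+R):  return 0;
        if such a u was found, Y = Y[u=0];
 5. return 1;
```

**Figure 1. NetworkSample algorithm**

### 5.3 Proof of Theorem 4

**Correctness:** We use induction on $|A|$. Assume that Odds terminates almost surely and has the stated mean on smaller good states. On those states, $O_u\le r_u\le R$, so $P_u\le p$. Moreover, Has$(u,\cdot)$ has mean $O_u/(1+O_u)=P_u$ and makes $r_u(1-P_u)$ calls to Odds in expectation.

If $a=0$, then $\mu=0$ and steps 1 and 2 do nothing. Otherwise Mate has mean

$$\frac1a\sum_u\frac{O_u(X^+)}{r^+}\,(1-P_u(X^+))=\frac{\mu}{ar^+}.$$

The probability in step 1 is valid, since $ar^+/s_g=aC/(M_g+1)\le4\delta<1$. Steps 1 to 4 are therefore passed with probabilities equal to the four factors of (2). By Lemma 2, Odds has the stated mean on $X$.

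**Running time:** We count the expected number of calls to Odds made by one call, either directly or through Has and Mate.

A toss of Mate that chooses $u$ makes $1+(O_u/r^+)\,r^+(1-P_u)=1+P_u\le3/2$ calls. Step 1 tosses Mate at most $4\delta$ times in expectation, and step 2 at most $ar^+/M_g\le\delta$ times. Together they contribute at most $15\delta/2$.

Suppose step 3 is reached. Let $\pi_j=\prod_{i\le j}P_{w_i}(Y_i)$, and let $\pi$ be the full product. Step 3 contributes at most

$$\sum_j\pi_{j-1}\,R\,(1-P_{w_j}(Y_j))=R\sum_j(\pi_{j-1}-\pi_j)=R(1-\pi),$$

whatever the out-degree. Step 4 is then reached with probability $\pi$, and once reached it contributes at most $mR/(1+R)=mp$. Since $R\le mp$, steps 3 and 4 together contribute at most $mp$.

The expected number of child calls is thus at most

$$\kappa=mp+\frac{15\delta}2=1-\frac{1-mp}{16}.$$

Whether a child call is made, and with which arguments, is decided before its own randomness is drawn. Induction on $|A|$ therefore bounds the expected total number of calls by $1/(1-\kappa)=16/(1-mp)$.

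We store only the groups that meet $V$. Copying a state and performing all the pinnings of one call then takes $O(mN)$ steps, because $H$ has at most $mN$ arcs. This proves (a).

**Approximation:** The confidence is $Z(X[t{=}1])/Z(X)$. It is zero if pinning $t$ makes some $s_g$ negative. Otherwise both states are good, so it suffices to estimate $Z(Y)$ for a good state $Y$.

Apply $Z(Y)=Z(Y[v{=}0])/(1-P_v(Y))$ until no member is active, at which point $Z$ is a product of binomial coefficients. There are at most $N$ factors $1-P_v$, each at least $1/2$. Estimate each from $O(N/\varepsilon^2)$ independent runs of Has. The product of the estimates is unbiased and has relative variance at most a small constant times $\varepsilon^2$. Chebyshev's inequality gives the required accuracy, and stopping after a large constant times the expected running time gives (b). ❑

## 6. HARDNESS ABOVE THE THRESHOLD

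Above the threshold, trees can give a member arbitrarily large odds. We use them to amplify the slight negative correlation between two individuals in the same group.

**Theorem 5.** *Fix $m\ge2$, $\eta\in(0,1/2)$ and integers $n>s\ge1$ with $s/n>c_m$. Consider releases in which every group has $n$ individuals and $s$ carriers. It is NP-hard to distinguish $(0,1,m)$-networks that give confidence at most $\eta$ from those that give confidence at least $1-\eta$. This holds even if the undirected graph underlying $H$ is a forest.*

**Proof:** Let $\nu=s/n$. Two given individuals in one group are both carriers with probability $\nu^2\theta$, where

$$\theta=\frac{n(s-1)}{s(n-1)}<1 .$$

In this proof, $F$ and $R_d$ are evaluated at $\lambda_0=s/(n-s)>\lambda_m^*$.

**Amplifiers:** Fix $d$ such that $B=\lambda_0(1+R_d)\ge2$, and fix an integer $b\ge2B$. Let $\tau_j$ be the tree whose root has as branches a complete $m$-ary tree with $d$ levels and, if $j>1$, a copy of $\tau_{j-1}$. Then

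$$F(\tau_1)=B,\qquad F(\tau_j)=B\,(1+F(\tau_{j-1})).$$

Consecutive values have ratio between $2$ and $b$. So for every $x\ge1$, some $\tau_j$ of size $O(1+\log x)$ has $x\le F(\tau_j)\le bx$.

**Reduction:** We are given a graph $\Gamma$ on $q$ vertices and an integer $1\le a\le q$, and must decide whether $\Gamma$ has an independent set of size $a$. We may assume $2^{-q}\le\eta$. Form $\Gamma'$ by adding a vertex $t$ adjacent to all others. Put

$$\omega=(4b)^{q+1},\qquad x_t=\omega^{2a-1},\qquad x_u=\omega^2\quad(u\ne t).$$

Let $L$ be the least positive integer with $\theta^L\prod_u(1+bx_u)\le1$. Then $L=O(q^2)$. Build the network as follows.

- Make each vertex $u$ of $\Gamma'$ the root of an amplifier $\tau_{j(u)}$, directed toward $u$. Choose it so that $w_u=F(\tau_{j(u)})\,\nu^{L\deg u}$ lies in $[x_u,bx_u]$, where degrees are taken in $\Gamma'$. Give every amplifier node its own group.
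- For each edge $uu'$ of $\Gamma'$, create $L$ new groups. In each, take two members $z,z'$ and add the arcs $u\to z$ and $u'\to z'$.

The result is a forest of polynomial size, with in-degree at most $m$ and at most two members per group.

**Analysis:** Let $I$ be the set of roots that are carriers. Up to a common constant, the amplifier at $u$ contributes $F(\tau_{j(u)})$ if $u\in I$ and $1$ otherwise. An edge group contributes $1$, $\nu$ or $\nu^2\theta$, according as zero, one or two of its ends are in $I$. Given $K$, the probability of $I$ is therefore proportional to

$$\theta^{L\,e(I)}\prod_{u\in I}w_u,$$

where $e(I)$ counts the edges of $\Gamma'$ inside $I$, and $0^0=1$. By the choice of $L$, the sets with $e(I)>0$ have total weight at most 1. The remaining sets are $\{t\}$ and the independent sets of $\Gamma$.

If $\Gamma$ has an independent set of size $a$, the confidence about $t$ is at most

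$$\frac{b\,\omega^{2a-1}+1}{\omega^{2a}}\le\frac{2b}\omega\le2^{-q}.$$

If it has none, the complement of the confidence is at most

$$\frac{2^q(b\,\omega^2)^{a-1}+1}{\omega^{2a-1}}\le\frac{2(2b)^q}{\omega}\le2^{-q}.\qquad❑$$

**Discussion:** Given $c>c_m$ and $k\ge1$, choose $s/n\in(c_m,c)$ and scale $s$ and $n$ up together. The hard instances are then safe under $(0,k,0)$ at confidence $c$, and $n/k$ is as large as we wish. So Theorems 4 and 5 meet at $c_m$.

Some condition on group size is also necessary in Theorem 4, however small the base odds are.

**Proposition 2.** *For every $\lambda_0>0$ there is a $k$ such that, unless NP = RP, the confidence has no FPRAS for $(0,k,1)$-networks on releases with base odds at most $\lambda_0$.*

## 7. NUMERICAL ILLUSTRATION

The table evaluates Theorem 1 for $m=2$ and $\ell=k=0$. Each entry is the worst-case confidence over all networks of the given size, for a release with enough groups at the given frequency.

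| Frequency of $\sigma$ | 3 members | 31 members | 1,023 members | Limit |
|---|---|---|---|---|
| 10% | 12.1% | 12.7% | 12.7% | 12.7% |
| 20% | 28.1% | 37.5% | 42.6% | 50% |
| 21% | 29.9% | 41.4% | 50.4% | 100% |
| 25% | 37.2% | 60.3% | 99.0% | 100% |

The 3-member column describes a target with a single family, and it shows no sign of the threshold. The 21% row suggests that attacks just above the threshold are expensive. The next proposition quantifies this.

**Proposition 3.** *Fix $m\ge2$ and $\gamma\in(1/m,1)$. For $\lambda=\lambda_m^*e^{\varepsilon}$, let $d(\varepsilon)$ be the least $d$ with $R_d(\lambda)\ge\gamma/(1-\gamma)$. As $\varepsilon\to0^+$,*

$$d(\varepsilon)\sim\pi\sqrt{\frac{2m}{(m-1)\,\varepsilon}} .$$

By Theorem 1, reaching confidence $\gamma$ requires more than $N_{d(\varepsilon)-1}$ members, and $N_{d(\varepsilon)}$ suffice when enough groups attain $\lambda$. The smallest attack then has size $\exp(\Theta(\varepsilon^{-1/2}))$.

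## 8. CONCLUSIONS & FUTURE WORK

We asked whether skyline safety survives when the adversary knows a same-value family for everyone he names. With at most $k+1$ named individuals per group, safety under $(\ell,k,0)$ at confidence $c$ gives a guarantee exactly when $c\le c_m$. For $\ell=0$, $k\geq 1$ and groups large compared with $k$, the same constant separates efficient approximation from NP-hardness.

Three questions remain open:

- **Exclusions:** Does Theorem 4 extend to $\ell>0$?
- **The critical point:** Privacy holds at $\lambda=\lambda_m^*$. Is the confidence efficiently approximable there?
- **Determinism:** Is there a deterministic approximation scheme under the hypotheses of Theorem 4?

## A. APPENDIX

### A1. Proofs of the Propositions

**Proof of Proposition 1:** Let $f(x)=\ln(1+\lambda e^x)$ and $\varphi_d=\ln(1+R_d(\lambda))$, so that $\varphi_{d+1}=f(m\varphi_d)$. The function $f$ is non-decreasing, convex and 1-Lipschitz. Let $\Phi$ be the piecewise linear function through the points $(N_d,\varphi_d)$, $d\ge0$.

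We have $N_{d+1}-N_d=m^d$ and

$$0\le\varphi_{d+2}-\varphi_{d+1}\le m(\varphi_{d+1}-\varphi_d).$$

Hence $\Phi$ is non-decreasing and concave. Since $N_{d+1}=mN_d+1$, the functions $f(m\Phi(x))$ and $\Phi(mx+1)$ agree at every $x=N_d$. Between consecutive such points, the first is convex and the second is linear. So $f(m\Phi(x))\le\Phi(mx+1)$ for all $x\ge0$.

We show $\ln(1+F(\tau))\le\Phi(|\tau|)$ by induction, taking $F=0$ for the empty tree. Pad the branches at the root with empty trees so that there are $m$ of them. By the induction hypothesis and Jensen's inequality,

$$\ln(1+F(\tau))\le f\Big(\sum_{i=1}^m\Phi(|\tau_i|)\Big)\le f\Big(m\,\Phi\Big(\frac{|\tau|-1}m\Big)\Big)\le\Phi(|\tau|).$$

Finally, $\Phi(|\tau|)\le\Phi(N_d)=\varphi_d$. ❑

**Proof of Proposition 2:** For a graph $\Gamma$, let $Z_\Gamma=\sum_I5^{|I|}$, summed over independent sets. Sly and Sun [14] proved that, unless NP = RP, the hard-core partition function on $\Delta$-regular graphs ($\Delta\ge3$) has no FPRAS at any fugacity above $(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. For $\Delta=3$ this bound is 4, so their result applies to $Z_\Gamma$ on cubic graphs.

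Let $M=\lceil1/\lambda_0\rceil$, $L=5M^3$ and $k=2L-1$. Given a cubic graph $\Gamma$, create one group per edge, with $2L+M$ individuals and one carrier. The base odds are $1/M\le\lambda_0$.

Let $U$ be a set of vertices. For each $u\in U$, create $L$ directed triangles, each using one new member from each of the three groups at $u$. Add facts with values other than $\sigma$ until every group has $2L$ named individuals.

A group has weight $M$ if none of its members is a carrier, $1$ if one is, and $0$ otherwise. So the vertices that have a triangle of carriers form an independent set $I$ of $\Gamma[U]$, with probability proportional to $(L/M^3)^{|I|}=5^{|I|}$. The confidence about any member of a triangle at $u$ is $\Pr(u\in I)/L$.

An FPRAS for the confidence would therefore approximate

$$\frac{Z_{\Gamma[U\setminus\{u\}]}}{Z_{\Gamma[U]}}=1-\Pr(u\in I)$$

to any inverse-polynomial relative error, because this ratio is at least $1/6$. Deleting vertices one at a time and multiplying the ratios would give an FPRAS for $Z_\Gamma$. ❑

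**Proof of Proposition 3:** With $\varphi_d=\ln(1+R_d)$, we have $\varphi_{d+1}=\varphi_d+h_\varepsilon(\varphi_d)$, where

$$h_\varepsilon(\varphi)=\ln(1+\lambda_m^*e^{\varepsilon+m\varphi})-\varphi .$$

The function $h_0$ is strictly convex and has a double zero at $\varphi^*=\ln\frac m{m-1}$. At that point, $h_0''=m-1$ and $\partial h_\varepsilon/\partial\varepsilon=1/m$. The sequence starts at $0<\varphi^*$ and must reach $-\ln(1-\gamma)>\varphi^*$.

Fix a small $\zeta>0$. For a small enough $a>0$, all small enough $\varepsilon$, and $|x|\le2a$, the following hold at $\varphi^*+x$:

- $h_\varepsilon<a$ and $|h'_\varepsilon|\le\zeta$.
- $h_\varepsilon$ is within a factor $1\pm\zeta$ of $\varepsilon/m+(m-1)x^2/2$.

Outside $[\varphi^*-a,\varphi^*+a]$, the step length $h_\varepsilon\ge h_0$ is bounded away from zero. So only $O_\zeta(1)$ steps miss this interval.

The map $\varphi\mapsto\varphi+h_\varepsilon(\varphi)$ is increasing, so every other step lies within $2a$ of $\varphi^*$. Over such a step, the integral of $1/h_\varepsilon$ is $1+O(\zeta)$. Therefore

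$$d(\varepsilon)=(1+O(\zeta))\int_{-a}^{a}\frac{dx}{\varepsilon/m+(m-1)x^2/2}+O_\zeta(1).$$

The integral is asymptotic to $\pi\sqrt{2m/((m-1)\varepsilon)}$. Let $\varepsilon\to0$ and then $\zeta\to0$. ❑

### A2. Proof of Theorem 3

Let $R=p(\lambda)/(1-p(\lambda))$, so that $\lambda(1+R)^m=R$. Keep $\mathcal P$ and the set of named individuals fixed. Call a conjunction $L$ of rules about these individuals *admissible* if its premises lie in $\mathcal P$ and it satisfies condition 3. We claim that

$$\Pr(L\wedge Q)\le R\,\Pr(L\wedge\neg Q)\tag{3}$$

for every admissible $L$ and every $Q\in\mathcal P$. The theorem is the case in which $L=K$ and $Q$ is the target atom.

We use induction on the number of rules of $L$ that have at least one conclusion. Let $Q$ be the atom $x\in u[S]$. Obtain $L'$ from $L$ by deleting the $j\le m$ rules that have $Q$ as a conclusion.

Fix the values of all named individuals other than $u$. If $L'$ holds when $u$ has $x$, then it also holds when $u$ has any value $y$ such that the atom $y\in u[S]$ is not in $\mathcal P$. Indeed, the change makes no premise true, and the only atom it makes false is $Q$, which is not a conclusion in $L'$. By condition 2, this restriction on $y$ rules out at most $\ell$ values besides $x$. Applying Lemma 1 to the value $x$, with conditions 1 and 4, and averaging gives

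$$\Pr(L\wedge Q)\le\Pr(L'\wedge Q)\le\lambda\Pr(L'\wedge\neg Q).\tag{4}$$

If $j=0$, then $L'=L$ and (3) follows from $\lambda\le R$. This includes the base case.

Otherwise, choose one premise $Q_i$ from each deleted rule. For $0\le i\le j$, put

$$L_i=L'\wedge\neg Q\wedge\neg Q_1\wedge\dots\wedge\neg Q_i .$$

Each $L_i$ is admissible and has fewer rules with a conclusion than $L$. The induction hypothesis, applied to $L_{i-1}$ and $Q_i$, gives $\Pr(L_{i-1})\le(1+R)\Pr(L_i)$. Also, $L_j$ implies $L\wedge\neg Q$, because it falsifies a premise of every deleted rule. Hence

$$\Pr(L'\wedge\neg Q)\le(1+R)^m\Pr(L\wedge\neg Q).$$

Together with (4) and $\lambda(1+R)^m=R$, this proves (3). ❑
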